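# Spreading models and the existence of almost greedy bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Banach space with a shrinking basis has an almost greedy basis whenever it has a complemented spreading model not equivalent to the unit vector basis of $c_0$. For a general basis the same holds if the complementing functionals lie in the closed span of the coordinate functionals. In particular, the Gowers–Maurey space and every weak Hilbert space with a basis have almost greedy bases. In the other direction, we construct a uniformly convex space which has a quasi-greedy basis but no almost greedy basis. We also show that the ball algebras, the polydisc algebras and the spaces $C^k(\mathbb T^d)$ have no almost greedy basis. A second uniformly convex example shows that our sufficient condition is not necessary.

## 1. Introduction

Let $(e_k)$ be a semi-normalized basis of a real Banach space $X$, with coordinate functionals $(e_k^*)$. One can approximate a vector by discarding its small coefficients:
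$$
\mathcal G_ax=\sum_{|e_k^*(x)|\ge a}e_k^*(x)e_k\qquad(a>0).
$$
The basis is *quasi-greedy* [15] if $\|\mathcal G_ax\|\le K\|x\|$ for all $a$ and $x$. By [19], this is equivalent to convergence of the thresholding algorithm. The basis is *democratic* if $\|\sum_{k\in A}e_k\|$ is determined by $|A|$ up to a constant factor. It is *almost greedy* if keeping the $m$ largest coefficients is, up to a constant factor, as accurate as keeping any $m$ coefficients. The almost greedy bases are exactly the democratic quasi-greedy ones [8].

We study which spaces have such bases. Extending work of Wojtaszczyk [19], Dilworth, Kalton and Kutzarova [7] found an almost greedy basis in every space with a basis that has a complemented subspace of finite cotype with a symmetric basis. Their method has since been carried over to subsymmetric bases [4] and to quasi-Banach spaces [2, 3]; see also [1] for Tsirelson spaces. It starts from an infinite-dimensional complemented subspace with an unconditional basis.

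For basic sequences much less is needed. A weakly null sequence with a spreading model other than $c_0$ has an almost greedy subsequence [7, Section 5]. Zhu [20] recently proved that every infinite-dimensional Banach space contains a quasi-greedy basic sequence.

Two questions arise. Can spreading models produce almost greedy bases of the whole space? And does a space with a quasi-greedy basis have an almost greedy one, provided it is far from $c_0$? Some proviso is needed, since the original Tsirelson space has an unconditional basis but no almost greedy basis [7, Remark 5.8]. There are also nonlocally convex examples [2], but we know of no earlier Banach space example of finite cotype.

Section 3 answers the first question. Call a spreading model *complemented* if the $m$-term coordinate projections far out along the generating sequence are bounded on the whole space, independently of $m$. We prove that a space with a shrinking basis and a complemented spreading model other than $c_0$ has an almost greedy basis (Theorem 3.2). The basis need not be shrinking if the functionals defining the projections lie in the closed span of its coordinate functionals. This contains the theorem of [7] quoted above, with finite cotype weakened to the exclusion of $c_0$. It also applies to the Gowers–Maurey space, which has no unconditional basic sequence.

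In Section 4 we obtain a converse for spaces with the Dunford–Pettis property. We deduce that the ball algebras, the polydisc algebras and the spaces $C^k(\mathbb T^d)$ have no almost greedy basis. For the disc algebra, [7] excludes even quasi-greedy bases by means of Grothendieck's theorem. Our argument does not use that theorem, and it does not exclude quasi-greedy bases.

Sections 5 and 6 answer the second question in the negative: *there is a uniformly convex space with a quasi-greedy basis and no almost greedy basis* (Theorem 5.1). By Section 3, such a space cannot have an unconditional basis. A variant of the construction has an almost greedy basis but no complemented spreading model. So the condition of Section 3 does not characterize all spaces with an almost greedy basis.

We follow the notation of [16]. Spaces are real, and complex function spaces are regarded as real spaces. "Basis" means semi-normalized Schauder basis. We write $x^*\otimes y$ for the operator $x\mapsto x^*(x)y$, and $[x_n]$ for a closed linear span. The symbols $\lesssim$ and $\approx$ denote inequalities up to constants independent of the vectors, sets and integers that vary.

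## 2. Preliminaries

A *system* in $X$ is a biorthogonal sequence $(e_k,e_k^*)$ with $(e_k)$ and $(e_k^*)$ bounded. For finite $A$, put $P_A=\sum_{k\in A}e_k^*\otimes e_k$.

If $[e_k]=X$, the definitions of Section 1 still make sense. A quasi-greedy system of this kind is total [19], so it is a Markushevich basis. Our existence results produce Schauder bases, while our nonexistence results exclude Markushevich bases as well.

The *fundamental function* is $\varphi(m)=\sup_{|A|\le m}\|\sum_{k\in A}e_k\|$. The ratio $\varphi(m)/m$ is nonincreasing. Every almost greedy Markushevich basis satisfies
$$
\Big\|\sum_{k\in A}a_ke_k\Big\|\le2\varphi(|A|)\max_{k\in A}|a_k|,
\qquad
a\,\varphi\big(|\{k:|e_k^*(x)|\ge a\}|\big)\lesssim\|x\|. \tag{2.1}
$$
See [7, (2.10) and Lemma 2.4] and [19]; the proofs do not use the order of the basis. If $\varphi$ is bounded, then $(e_k)$ is equivalent to the unit vector basis of $c_0$.

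A norm $|\cdot|$ on $c_{00}$ is *subsymmetric* if it is invariant under changes of sign and under spreading of the coordinates. Let $\psi(m)$ be the norm of a sum of $m$ distinct unit vectors. Then $\psi$ is nondecreasing and subadditive, and $\psi(m)/m$ is nonincreasing. Averaging over successive finite sets is a projection of norm at most $2$ [16, Proposition 3.a.4]. Hence
$$
\frac{\psi(m)}m\sum_{k\in A}|a_k|\le2\,|(a_k)_{k\in A}|\qquad(|A|\le m). \tag{2.2}
$$

Recall that $(x_n)$ generates the *spreading model* $(s_i)$ if $\|\sum_{i\le m}a_ix_{n_i}\|\to\|\sum_{i\le m}a_is_i\|$ as $n_1\to\infty$ with $n_1<\dots<n_m$. Every semi-normalized weakly null sequence has a subsequence generating an unconditional spreading model.

**Definition 2.1.** A system $(x_n,x_n^*)$ in $X$ is *asymptotically complemented* if
$$
\sup_m\ \lim_{N\to\infty}\ \sup\{\|P_A\|_{X\to X}:\ |A|\le m,\ \min A\ge N\}<\infty .
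$$
A spreading model generated by the vectors of such a system is a *complemented spreading model* of $X$.

Such a model is unconditional, so its norm is equivalent to a subsymmetric norm $|\cdot|$. It follows that there are a constant $C$ and a nondecreasing function $M$ such that
$$
\Big\|\sum_{k\in A}a_kx_k\Big\|\le C|(a_k)_{k\in A}|,
\qquad
|(x_k^*(x))_{k\in A}|\le C\|x\|\quad(x\in X) \tag{2.3}
$$
whenever $\min A\ge M(|A|)$. We call these sets $A$ *admissible*, and we call a system satisfying (2.3) *adapted* to $|\cdot|$. Subsets of admissible sets are admissible.

Conversely, an adapted system is asymptotically complemented, and a subsequence of it generates a spreading model with norm equivalent to $|\cdot|$. This model is equivalent to the unit vector basis of $c_0$ if and only if $\psi$ is bounded.

## 3. Existence of almost greedy bases

We first place the given system inside a basis, using Zippin's argument [21].

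**Lemma 3.1.** *Let $(b_i)$ be a basis of $X$. Let $(x_n,x_n^*)$ be a system adapted to a subsymmetric norm with $\psi$ unbounded, and suppose that every $x_n^*$ lies in $[b_i^*]$. Then some basis of $X$ has a subsequence which, with its coordinate functionals, is adapted to the same norm.*

*Proof.* The inequalities (2.3), with new $C$ and $M$, survive passage to a subsequence and perturbations tending to zero in norm. They also survive passage to $(x_{2n}-x_{2n-1},x_{2n}^*)$. We may therefore assume that $b_i^*(x_n)\to0$ for each $i$. Since $\psi$ is unbounded, (2.3) shows that $(x_n^*)$ is weak\* null.

Since $x_n^*\in[b_i^*]$, a gliding hump argument applies to the vectors and the functionals together. So we may assume that $x_n$ and $x_n^*$ are supported on $I_n$, where $I_1<I_2<\cdots$ are intervals partitioning $\mathbb N$, and that $x_n^*(x_n)=1$.

Put $F_n=[b_i:i\in I_n]$. Any two hyperplanes of $F_n$ are isomorphic with an absolute constant. Hence $F_n\cap\ker x_n^*$ has a normalized basis whose basis constant is bounded independently of $n$. Adjoin $x_n$ to it, and concatenate the resulting bases of the spaces $F_n$. In the basis of $X$ so obtained, the coordinate functional of $x_n$ is $x_n^*$. ∎

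**Theorem 3.2.** *Let $X$ have a basis $(b_i)$, and let $(x_n,x_n^*)$ be an asymptotically complemented system with every $x_n^*\in[b_i^*]$. Suppose that $(x_n)$ generates a spreading model $(s_i)$ not equivalent to the unit vector basis of $c_0$. Then $X$ has an almost greedy basis with fundamental function equivalent to $\|s_1+\dots+s_m\|$. This basis is itself asymptotically complemented.*

As in [7], the proof replaces the average of a long block by a prescribed vector. Here each displaced average is absorbed by a later block. We arrange that the averages waiting to be absorbed always lie in two admissible sets, where (2.3) controls them.

*Proof.* By Lemma 3.1, we may change notation so that $(x_n)$ is a basis of $X$ and (2.3) holds for the admissible subsets of an infinite set $\Lambda$. Let $S_n$ denote the partial sum projections. Choose integers $m_1<m_2<\cdots$ with $\psi(m_{t+1})\ge2\psi(m_t)$.

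*Step 1: the blocks.* We shall choose sets $\sigma_1<\sigma_2<\cdots$ in $\Lambda$ with $|\sigma_t|=m_t$. For these we write
$$
u_t=\frac1{\psi(m_t)}\sum_{k\in\sigma_t}x_k,\qquad
u_t^*=\frac{\psi(m_t)}{m_t}\sum_{k\in\sigma_t}x_k^*,\qquad
Q_t=P_{\sigma_t}-u_t^*\otimes u_t .
$$
The indices $t$ are treated in consecutive finite groups $T_1,T_2,\dots$. Put $H_j=\bigcup_{t\in T_j}\sigma_t$ and, for $j\ge1$, $l_j=\max H_j$. Start with $T_0=H_0=\emptyset$, $l_{-1}=0$ and $l_0=1$.

Suppose that stage $j$ is complete. List the vectors $u_t$, $t\in T_j$, followed in their natural order by the vectors $x_n$ with $l_{j-1}<n\le l_j$ and $n\notin H_j$. Let $T_{j+1}$ consist of the next unused indices $t$, one for each vector in the list. Denote the list by $(c_t)_{t\in T_{j+1}}$, and let $c_t^*$ be the corresponding functional $u_s^*$ or $x_n^*$.

The size of $H_{j+1}$ is now determined. Choose the sets $\sigma_t$, $t\in T_{j+1}$, beyond $l_j$ and so far out that $H_{j+1}$ is admissible.

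By (2.2) and (2.3), the sequences $(u_t),(u_t^*),(c_t),(c_t^*)$ are bounded. Moreover,
$$
\|P_A\|\le C^2\quad(A\subset H_j),\qquad
\Big\|\sum_{t\in T}u_t^*\otimes u_t\Big\|\le2C^2\quad(T\subset T_j). \tag{3.1}
$$

*Step 2: the basis.* The projections $Q_t$ and $c_t^*\otimes c_t$, $t\ge1$, annihilate one another, and
$$
\sum_{t\in T_j}Q_t+\sum_{t\in T_{j+1}}c_t^*\otimes c_t=S_{l_j}-S_{l_{j-1}} .
$$
Put $R_t=Q_t+c_t^*\otimes c_t$ and $\Pi_r=\sum_{t\le r}R_t$. For $r\in T_{j+1}$,
$$
\Pi_r=S_{l_{j-1}}+\sum_{t\in T_j}Q_t+\sum_{t\in T_{j+1},\,t\le r}Q_t+\sum_{t\in T_{j+1},\,t\le r}c_t^*\otimes c_t .
$$
The last sum is an averaging projection as in (3.1), plus possibly an operator $S_n-S_{l_{j-1}}-P_{H_j\cap[1,n]}$. Thus (3.1) gives $\sup_r\|\Pi_r\|<\infty$. Every $x_n$ lies in the range of some $\Pi_r$, so the ranges of the $R_t$ form a Schauder decomposition of $X$.

The operator $Q_t+u_t^*\otimes c_t$ maps $[x_k:k\in\sigma_t]$ onto $R_tX$, with inverse $Q_t+c_t^*\otimes u_t$. Both operators are bounded independently of $t$. The images of the $x_k$ therefore form a basis of $X$. Explicitly, for $k\in\sigma_t$,
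$$
e_k=x_k+\frac{\psi(m_t)}{m_t}(c_t-u_t),\qquad
e_k^*=x_k^*+\frac{c_t^*-u_t^*}{\psi(m_t)}. \tag{3.2}
$$

Write $\Sigma_r=\bigcup_{t\ge r}\sigma_t$. A set $A\subset\Sigma_r$ with $|A|\le m_r$ is admissible. For such a set, (3.2), (2.3) and (2.2) give
$$
\Big\|\sum_{k\in A}a_ke_k\Big\|
\lesssim|(a_k)_{k\in A}|+\frac{\psi(m_r)}{m_r}\sum_{k\in A}|a_k|
\lesssim|(a_k)_{k\in A}| . \tag{3.3}
$$

*Step 3: thresholding.* Fix $B\ge C$ with $\|c_t^*-u_t^*\|\le B$ for all $t$. Let $\|x\|\le1$ and $a>0$, and put $\xi_k=e_k^*(x)$. Let $r$ be the least index with $a\psi(m_r)>2B$. Then
$$
a\sum_{t<r}\psi(m_t)\le4B. \tag{3.4}
$$
Let $D=\{k\in\Sigma_r:|\xi_k|\ge a\}$. By (3.2), $|\xi_k-x_k^*(x)|<a/2$ on $\Sigma_r$, and so $|\xi_k|\le2|x_k^*(x)|$ on $D$. If $A\subset D$ and $|A|\le m_r$, then (2.3) yields
$$
a\psi(|A|)\le|(\xi_k)_{k\in A}|\le2C<a\psi(m_r). \tag{3.5}
$$
Hence $|D|<m_r$, and (3.5) holds with $A=D$. Now
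$$
\mathcal G_ax=\Pi_{r-1}x-\sum_{t<r}\ \sum_{k\in\sigma_t,\,|\xi_k|<a}\xi_ke_k+\sum_{k\in D}\xi_ke_k .
$$
The first term is bounded by Step 2. By (3.3), the inner sum over $\sigma_t$ has norm $\lesssim a\psi(m_t)$, so the second term is bounded by (3.4). The third is bounded by (3.3) and (3.5). Thus $(e_k)$ is quasi-greedy.

*Step 4: democracy.* Since $\psi$ is subadditive, (3.4) and (3.5) give
$$
a\,\psi(|\{k:|\xi_k|\ge a\}|)\le6B.
$$
Applied to a normalized sum of basis vectors, this shows that $\psi(|A|)\le6B\|\sum_{k\in A}e_k\|$. Conversely, let $r$ be the least index with $m_r\ge|A|$. By (3.3),
$$
\Big\|\sum_{k\in A}e_k\Big\|\lesssim\sum_{t<r}\psi(m_t)+\psi(|A|)\le3\psi(|A|).
$$
So $(e_k)$ is almost greedy, with fundamental function equivalent to $\psi$.

Finally, let $A\subset\Sigma_r$ and $|A|\le m_r$. By (3.2) and (2.3), $|(e_k^*(x))_{k\in A}|\le(C+B)\|x\|$. Together with (3.3), this shows that the basis is asymptotically complemented. ∎

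**Corollary 3.3.** *Let $X$ have a shrinking basis and not be isomorphic to $c_0$. Then $X$ has an asymptotically complemented almost greedy basis if and only if it has a complemented spreading model not equivalent to the unit vector basis of $c_0$.*

*Proof.* Sufficiency is Theorem 3.2, since $[b_i^*]=X^*$. For necessity, take a spreading model of a subsequence of the almost greedy basis, whose fundamental function is unbounded. ∎

**Corollary 3.4.** *Each of the following spaces has an almost greedy basis:*

1. *a space with a basis that has a complemented subspace with a subsymmetric basis not equivalent to the unit vector basis of $c_0$;*
2. *a space of finite cotype with an unconditional basis;*
3. *a weak Hilbert space with a basis;*
4. *the hereditarily indecomposable space of Gowers and Maurey* [11].

*Proof.* (1) The subspace $S$ is isomorphic to its square. Hence $X$ is isomorphic to $X\oplus S$, and Theorem 3.2 applies to the natural basis of this sum.

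(2) The given basis is asymptotically complemented, and finite cotype excludes $c_0$ as a spreading model.

(3) The space is reflexive, and both it and its dual are asymptotically Hilbertian [17, Chapters 12 and 14]. Choose a subsequence along which the basis and the dual basis both generate spreading models. These are unconditional and Hilbertian, hence equivalent to the unit vector basis of $\ell_2$. The subsequence is therefore adapted to the $\ell_2$ norm.

(4) The norm of this space satisfies the lower estimate that defines Schlumprecht's norm, and so dominates that norm. This gives the second inequality in (2.3). The first holds along a subsequence, because the unit vectors have the basis of Schlumprecht's space as a spreading model [5, Section 3]. Here $\psi(m)=m/\log_2(m+1)$. ∎

## 4. Almost greedy bases in Dunford–Pettis spaces

We begin with a necessary condition that holds in every space.

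**Proposition 4.1.** *Let $(e_k)$ be an almost greedy Markushevich basis with unbounded fundamental function $\varphi$. Then $(e_k^*)$ is weakly null. Moreover, a subsequence of it generates an unconditional spreading model $(f_i)$ with $\|f_1+\dots+f_m\|\lesssim m/\varphi(m)$.*

*Proof.* By (2.1) and Goldstine's theorem, the set $\{k:|x^{**}(e_k^*)|>a\}$ is finite for every $x^{**}\in X^{**}$ and $a>0$. Thus $(e_k^*)$ is weakly null.

Let $(f_i)$ be a spreading model of a subsequence, and put $\eta(m)=\|f_1+\dots+f_m\|$. By (2.2), there is $c>0$ such that for each $m$ some set $A$ of size $m$ satisfies
$$
\Big\|\sum_{k\in A}a_ke_k^*\Big\|\ge c\,\frac{\eta(m)}m\sum_{k\in A}|a_k|
$$
for all scalars. Helly's theorem gives $x$ with $\|x\|\le2$ and $e_k^*(x)=c\eta(m)/m$ for $k\in A$. Now apply (2.1). ∎

Recall that $X$ has the *Dunford–Pettis property* if $x_n^*(x_n)\to0$ whenever $(x_n)\subset X$ and $(x_n^*)\subset X^*$ are weakly null.

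**Theorem 4.2.** *A Banach space $X$ has an almost greedy basis with $\varphi(m)\approx m$ if and only if it has a basis $(b_i)$ such that $[b_i^*]$ has $c_0$ as a spreading model.*

*If $X$ has the Dunford–Pettis property and is not isomorphic to $c_0$, then every almost greedy Markushevich basis of $X$ has $\varphi(m)\approx m$. For such $X$, the above condition is therefore equivalent to the existence of an almost greedy basis.*

*Proof.* Necessity in the first assertion follows from Proposition 4.1.

Conversely, a sequence $(x_n^*)$ in $[b_i^*]$ generating a $c_0$ spreading model is weakly null. We may therefore assume that its terms are supported on successive intervals. Choose bounded vectors $x_n$ on the same intervals with $x_n^*(x_n)=1$. This system is adapted to the $\ell_1$ norm, and Theorem 3.2 applies.

For the second assertion, $\varphi$ is unbounded, so $(e_k^*)$ is weakly null. If $\varphi(m)/m\to0$, then (2.1) shows that $(e_k)$ is weakly null too. This contradicts $e_k^*(e_k)=1$. ∎

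Call a sequence $(x_n^*)$ *$c_0$-dominated* if there is $C$ such that, for each $m$, we have $\|\sum_{n\in A}\pm x_n^*\|\le C$ for all signs and all sufficiently distant sets $A$ with $|A|\le m$. The multiplication hypothesis in the next lemma is of the kind introduced by Bourgain [6].

**Lemma 4.3.** *Let $K$ be compact, and let $X$ be a closed subspace of $C(K,\mathbb R^l)$. Let $(f_n)\subset X$ and $(x_n^*)\subset X^*$ be bounded, with $x_n^*(f_n)\ge\delta>0$. Suppose that $\operatorname{dist}(hf_n,X)\to0$ for all $h$ in a dense subset of $C(K)$. Then $(x_n^*)$ is not $c_0$-dominated.*

*Proof.* The hypothesis extends to all $h\in C(K)$. Give $\mathbb R^l$ its Euclidean norm, and assume that $\|f_n\|,\|x_n^*\|\le1$. Suppose that $(x_n^*)$ is $c_0$-dominated with constant $C$.

Fix $m$, and put $\lambda=4\sqrt{m/\delta}$ and $\eta=\min(1/m,\delta/4)$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\lambda]$ and to $0$ on $[2\lambda,\infty)$. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent random signs. Starting from $F_0=0$, define
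$$
h_k=\chi(|F_{k-1}|),\qquad F_k=F_{k-1}+\varepsilon_kg_k .
$$
Here $g_k\in X$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$ and satisfies $\|g_k-h_kf_{n_k}\|\le\eta$. Since $h_k$ takes only finitely many values, this is possible with nonrandom indices $n_1<\dots<n_m$, which may be as large as we wish.

By induction, $\|F_k\|\le2\lambda+1+k\eta$. Orthogonality gives $\mathbb E|F_k(s)|^2\le4m$ for each $s\in K$. By Chebyshev's inequality, $\mathbb E(1-h_k(s))\le\delta/4$, and hence $\|\mathbb Eg_k-f_{n_k}\|\le\delta/2$. Since $\mathbb E(\varepsilon_kF_m)=\mathbb Eg_k$, we obtain
$$
\frac{m\delta}2\le\mathbb E\Big(\sum_{k=1}^m\varepsilon_kx_{n_k}^*\Big)(F_m)\le C(2\lambda+2).
$$
This is false for large $m$. ∎

**Theorem 4.4.** *Let $d,k\ge1$. The ball algebra $A(\mathbb B_d)$, the polydisc algebra $A(\mathbb D^d)$ and the space $C^k(\mathbb T^d)$ have no almost greedy Markushevich basis.*

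*Proof.* These spaces have the Dunford–Pettis property [6]. They are not isomorphic to $c_0$, since their duals are nonseparable. Suppose that one of them has an almost greedy Markushevich basis. By Theorem 4.2 and Proposition 4.1, it has a subsystem $(e_n,e_n^*)$ with $(e_n^*)$ $c_0$-dominated.

Embed $C^k(\mathbb T^d)$ by $f\mapsto(\partial^\alpha f)_{|\alpha|\le k}$. By the Arzelà–Ascoli theorem, we may assume that $f_n=e_{2n}-e_{2n-1}$ tends to zero in $C^{k-1}$. Leibniz's formula verifies the hypothesis of Lemma 4.3 for smooth $h$. Taking $x_n^*=e_{2n}^*$ gives a contradiction.

For $A(\mathbb B_d)$, we may assume that the same differences are weak\* null in $L_\infty$ of the sphere. Let $h$ be Lipschitz. The Toeplitz operator $T_h$ preserves $A(\mathbb B_d)$, and $f\mapsto hf-T_hf$ is an integral operator whose kernels form a compact subset of $L_1$ [18, Section 6.5]. Thus $\|hf_n-T_hf_n\|_\infty\to0$, and Lemma 4.3 applies again.

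For $A(\mathbb D^d)$, we show by induction on $d$ that every $c_0$-dominated sequence $(x_n^*)$ tends to zero in norm. This is clear for $d=0$, where the space is finite-dimensional. For $d\ge1$, suppose that $x_n^*(g_n)\ge2\delta>0$ with $\|g_n\|\le1$.

Let $W_N^i$ be the de la Vallée Poussin operator of order $N$ in the $i$th variable. Its range is isomorphic to a finite power of $A(\mathbb D^{d-1})$, so $\|x_n^*W_N^i\|\to0$ for fixed $N$. Choose $N_n\to\infty$ so slowly that $\|x_n^*W_{N_n}^i\|\to0$ for all $i$, and put
$$
f_n=\prod_{i=1}^d(I-W_{N_n}^i)\,g_n .
$$
Then $(f_n)$ is bounded, and $x_n^*(f_n)\ge\delta$ for large $n$. Also $f_n$ is divisible by $(z_1\cdots z_d)^{N_n}$. So for each trigonometric polynomial $h$, we have $hf_n\in A(\mathbb D^d)$ for large $n$. This contradicts Lemma 4.3. ∎

## 5. Quasi-greedy bases in twisted sums

This section and the next prove the following.

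**Theorem 5.1.** *There are uniformly convex Banach spaces $X_1$ and $X_0$ such that:*

1. *$X_1$ has a quasi-greedy basis but no almost greedy Markushevich basis;*
2. *$X_0$ has an almost greedy basis but no complemented spreading model.*

Each space has a basis made of two families of vectors. The twisting of Kalton and Peck [14] ties the families together, so that an almost greedy basis would have to match the growth of both. In $X_1$ their sums grow at different rates.

Fix $1<p<q<2$ and put $\alpha_j=8^{j-1}j!$. On $\ell_q$ consider the equivalent symmetric lattice norms
$$
N_j(h)=\inf\big\{(\alpha_j^{-2}\|h'\|_p^2+\alpha_j^2\|h''\|_q^2)^{1/2}:\ h=h'+h''\big\}.
$$
These are the norms of Davis's interpolation construction [16, Section 3.b]. For a nearly optimal decomposition of $h$, the set $A_j=\{k:|h'_k|\ge|h''_k|\}$ satisfies
$$
\|h1_{A_j}\|_p\le3\alpha_jN_j(h),\qquad
\|h-h1_{A_j}\|_q\le3N_j(h)/\alpha_j . \tag{5.1}
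$$
Let $E=(\sum_j\oplus(\ell_q,N_j))_2$. This space is a quotient of $\ell_2(\ell_p\oplus_2\ell_q)$, hence superreflexive.

For $\beta=(\beta_j)\in E$, define
$$
(\Omega\beta)_j=\beta_j\log\big(N_j(\beta_j)/\|\beta\|_E\big),
$$
with the value $0$ when $\beta_j=0$. If $\tau\in\ell_2$ and $\tau_j\ge N_j(\beta_j)$ for all $j$, then
$$
\big\|\Omega\beta-\big(\beta_j\log(\tau_j/\|\tau\|_2)\big)_j\big\|_E\le\|\tau\|_2, \tag{5.2}
$$
because $t|\log t|\le1/e$ on $[0,1]$. Using one $\tau$ for $\beta$, $\beta'$ and $\beta+\beta'$, we see that $\Omega$ is quasi-linear.

Let $Z$ be the twisted sum consisting of the pairs $(\gamma,\beta)\in(\ell_q)^{\mathbb N}\times E$ for which
$$
\|\gamma-\Omega\beta\|_E+\|\beta\|_E<\infty .
$$
It has $E$ as a subspace, with quotient $E$. A twisted sum of two B-convex Banach spaces is isomorphic to a Banach space [13], and superreflexivity is a three-space property [10]. By [9], the above quasi-norm is therefore equivalent to a uniformly convex norm, which we now fix.

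We have
$$
\sup_j\big(N_j(\gamma_j)+N_j(\beta_j)\big)\lesssim\|(\gamma,\beta)\|\lesssim\sum_j\big(N_j(\gamma_j)+N_j(\beta_j)\big). \tag{5.3}
$$
The left inequality follows from $N_j((\Omega\beta)_j)\le\|\beta\|_E$. For the right one, normalize $t_j=N_j(\beta_j)$ by $\sum t_j^2=1$. Then $\sum t_j^2\log^2t_j\lesssim\sum t_j\le(\sum t_j)^2$.

Fix $\theta\in\{0,1\}$, put $\rho_j=j^\theta$, and write
$$
\langle y,z\rangle=\big((y)_{j\ge1},\ (\rho_jz)_{j\ge1}\big).
$$
For $y,z\in c_{00}$ this pair belongs to $Z$, since $N_j(h)\le\|h\|_p/\alpha_j$. Let $X=X_\theta$ be the closure of the set of these pairs. By (5.3), each element of $X$ has the form $\langle y,z\rangle$ with $y,z\in\ell_q$.

Permuting the entries of $y$ and $z$ simultaneously preserves the quasi-norm. By (5.2) with $\tau_j=N_j(\beta_j)$, the projections $\langle y,z\rangle\mapsto\langle y1_A,z1_A\rangle$ are uniformly bounded. Put $f_k=\langle1_{\{k\}},0\rangle$ and $g_k=\langle0,1_{\{k\}}\rangle$. It follows that $f_1,g_1,f_2,g_2,\dots$ is a basis of $X$, which we call *canonical*.

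By (5.1), for $|A|=m$ we have
$$
N_j(1_A)\approx\omega_j(m):=\min(\alpha_jm^{1/q},\ \alpha_j^{-1}m^{1/p}).
$$
Let $J=J(m)$ be the largest $j$ with $\alpha_j^2\le m^{1/p-1/q}$, and put $\Phi(m)=\omega_J(m)+\omega_{J+1}(m)$. Then $J(m)\to\infty$ and $\Phi(m)\ge m^{1/q}$. Since $\alpha_j=8j\alpha_{j-1}$, summing two geometric series gives
$$
\sum_{j\ne J,J+1}j\,\omega_j(m)\le\Phi(m). \tag{5.4}
$$
Hence, by (5.3),
$$
\|\langle s1_A,t1_A\rangle\|\approx\big(|s|+\rho_{J(m)}|t|\big)\Phi(m)\qquad(|A|=m). \tag{5.5}
$$

**Proposition 5.2.** *The canonical basis of $X_\theta$ is quasi-greedy. For $\theta=0$ it is almost greedy.*

*Proof.* Let $x=\langle y,z\rangle$ have norm at most $1$, and let $a>0$. Put $A=\{k:\max(|y_k|,|z_k|)\ge a\}$ and $m=|A|$; we may assume that $m\ge1$. Since $a1_A\le|y|+|z|$, (5.3) gives
$$
a\Phi(m)\lesssim1. \tag{5.6}
$$
Write $\mathcal G_ax=\langle y1_A,z1_A\rangle-\langle y',z'\rangle$. The first term is bounded. In the second, $|y'|\le\min(|y|,a1_A)$ and $|z'|\le\min(|z|,a1_A)$. By (5.3), (5.4) and (5.6),
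$$
\|\langle y',z'\rangle\|\lesssim\sum_{j=J,J+1}\big(N_j(y)+\rho_jN_j(z)\big)+a\sum_{j\ne J,J+1}j\,\omega_j(m)\lesssim1 .
$$
So the basis is quasi-greedy.

If $\theta=0$, then (5.3) and (5.5) give $\|\langle1_A,1_B\rangle\|\approx\Phi(|A|)+\Phi(|B|)$, where $\Phi(0)=0$. This is comparable to $\Phi(|A|+|B|)$, because $\Phi$ is equivalent to the fundamental function of $(f_k)$. Thus the basis is democratic. ∎

## 6. Nonexistence results for twisted sums

We keep the notation of Section 5. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$; all limits in $n$ are taken along $\mathcal U$. The ultrapower $X_{\mathcal U}\subset Z_{\mathcal U}$ is reflexive. Let $\mathcal W$ be its closed subspace of classes of sequences tending weakly to zero. For $w^1,\dots,w^m,w\in\mathcal W$, put
$$
|w^1,\dots,w^m|_{\mathcal U}=\lim_{n_1}\cdots\lim_{n_m}\Big\|\sum_{i=1}^mw^i_{n_i}\Big\|,
\qquad
\|w\|_{(m)}=|w,\dots,w|_{\mathcal U}.
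$$
Call an operator $P$ on $\mathcal W$ *spreading-bounded* if
$$
|Pw^1,\dots,Pw^m|_{\mathcal U}\lesssim|w^1,\dots,w^m|_{\mathcal U}
$$
with a constant independent of $m$.

If $(x_n^*)$ is bounded and tends weak\* to zero, then cross terms vanish in the iterated limit:
$$
\lim_{n_1}\cdots\lim_{n_m}x^*_{n_i}\Big(\sum_{l=1}^mw^l_{n_l}\Big)=\lim_nx_n^*(w_n^i). \tag{6.1}
$$

We first show that thresholding gives rise to a linear projection on $\mathcal W$. Let $\mathcal N$ be the set of classes, modulo $\mathcal U$, of integer sequences tending to infinity. For a Markushevich basis $(e_k)$ and $\nu\in\mathcal N$, put $e_\nu=(e_{\nu(n)})_n$ and $e_\nu^*(w)=\lim_ne^*_{\nu(n)}(w_n)$. These families are biorthogonal. By reflexivity and totality, $e_\nu\in\mathcal W$.

**Lemma 6.1.** *Let $(e_k)$ be a quasi-greedy Markushevich basis of $X$. Suppose that for each $a>0$ the number of coefficients of modulus at least $a$ is bounded on the unit ball. Then, for every $w\in\mathcal W$, the weak limit*
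$$
Pw=\lim_{a\to0}\sum_{|e_\nu^*(w)|\ge a}e_\nu^*(w)e_\nu
$$
*exists. It defines a spreading-bounded projection onto $[e_\nu:\nu\in\mathcal N]$ with kernel $\bigcap_\nu\ker e_\nu^*$.*

*Proof.* The sums in the statement are finite; denote them by $G_aw$. Fix $w^1,\dots,w^m\in\mathcal W$, and let $a>0$ differ from all the numbers $|e_\nu^*(w^i)|$.

There is $0<\eta<a$ such that, for $\mathcal U$-almost all $n$, no coefficient of any $w_n^i$ has modulus within $\eta$ of $a$. Indeed, otherwise a suitable choice of indices would give $|e_\nu^*(w^i)|=a$. The supports of the vectors $\mathcal G_aw_n^i$ have bounded size. Enumerating them, we find that $G_aw^i=(\mathcal G_aw_n^i)_n$.

Let $0<\varepsilon<\eta/m$. The sets $\{k:|e_k^*(w^i_{n_i})|\ge\varepsilon\}$, $1\le i\le m$, are pairwise disjoint in the iterated limit. When they are disjoint, $\mathcal G_a(\sum_iw^i_{n_i})$ and $\sum_i\mathcal G_aw^i_{n_i}$ have the same support, and their coefficients differ by at most $m\varepsilon$. The size of this support is bounded independently of $\varepsilon$. Therefore
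$$
|G_aw^1,\dots,G_aw^m|_{\mathcal U}\le K|w^1,\dots,w^m|_{\mathcal U}, \tag{6.2}
$$
where $K$ is the quasi-greedy constant. Lowering $a$ slightly does not change $G_aw^i$, so (6.2) holds for every $a>0$.

Suppose that $u\in[e_\nu]$ has all its coefficients zero. For any finite combination $u'$ of the $e_\nu$, we have $u'=G_a(u'-u)$ for small $a$. Hence $\|u'\|\le K\|u'-u\|$, which forces $u=0$.

As $a\to0$, every weak cluster point of the bounded family $(G_aw)$ lies in $[e_\nu]$ and has the same coefficients as $w$. It is therefore unique and depends linearly on $w$. Finally, (6.2) passes to weak limits, since a continuous seminorm is weakly lower semicontinuous. ∎

By (5.6), Lemma 6.1 applies to the canonical basis. The kernel of the resulting projection is the space of *diffuse* elements,
$$
\mathcal D=\{(\langle y_n,z_n\rangle)_n\in X_{\mathcal U}:\ \|y_n\|_\infty+\|z_n\|_\infty\to0\}.
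$$
With $\kappa$ ranging over $\mathcal N$, we thus have
$$
\mathcal W=[f_\kappa,g_\kappa]\oplus\mathcal D,\qquad
\bigcap_\kappa\ker g_\kappa^*=[f_\kappa]\oplus\mathcal D. \tag{6.3}
$$
Put $\pi_\kappa w=(f_\kappa^*(w),g_\kappa^*(w))\in\mathbb R^2$ and $\iota_\kappa(s,t)=sf_\kappa+tg_\kappa$. For $\xi_i=(s_i,t_i)$, write $\|(\xi_i)\|=\|\sum_i(s_if_i+t_ig_i)\|$. Permutation invariance, the bounded coordinate projections and (6.1) give
$$
|\iota_\kappa\xi_1,\dots,\iota_\kappa\xi_m|_{\mathcal U}\approx\|(\xi_i)_{i\le m}\|,
\qquad
\|(\pi_\kappa w^i)_{i\le m}\|\lesssim|w^1,\dots,w^m|_{\mathcal U}. \tag{6.4}
$$
In particular, by (5.5),
$$
\|w\|_{(m)}\gtrsim\big(|f_\kappa^*(w)|+\rho_{J(m)}|g_\kappa^*(w)|\big)\Phi(m). \tag{6.5}
$$

Diffuse elements behave quite differently. Let $\Delta(\gamma,\beta)=(\beta,0)$. This is a bounded operator on $Z$, and hence on $Z_{\mathcal U}$, with $\Delta^2=0$. Put $r_m=\frac12\log m$.

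**Lemma 6.2.** *If $w=(\langle y_n,z_n\rangle)_n\in\mathcal D$, then $N_j(y_n)+N_j(z_n)\to0$ for each $j$, and*
$$
\|w\|_{(m)}\approx\sqrt m\,\|w+r_m\Delta w\|. \tag{6.6}
$$

*Proof.* By (5.1), for every $i$,
$$
\|h\|_q\le\|h\|_\infty^{1-p/q}\big(3\alpha_iN_i(h)\big)^{p/q}+3N_i(h)/\alpha_i .
$$
Together with (5.3), this shows that $\|y_n\|_q+\|z_n\|_q\to0$, which proves the first assertion.

By (5.3) again, $w$ can be represented in $Z_{\mathcal U}$ by pairs $(\gamma^n,\beta^n)$ whose supports in the variable $j$ are finite and move to infinity. If $\beta=\sum_i\beta^{n_i}$ with disjoint supports, then
$$
\Omega\beta=\sum_i\Big(\Omega\beta^{n_i}+\beta^{n_i}\log\frac{\|\beta^{n_i}\|_E}{\|\beta\|_E}\Big).
$$
In the iterated limit the logarithm may be replaced by $-r_m$. If $\lim_n\|\beta^n\|_E>0$, it converges to that value. Otherwise the corresponding term tends to zero both before and after the replacement. Hence
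$$
\|w\|_{(m)}\approx\sqrt m\,\lim_n\big(\|\gamma^n+r_m\beta^n-\Omega\beta^n\|_E+\|\beta^n\|_E\big),
$$
which is (6.6). ∎

The next lemma uses the slow variation of $(\rho_j)$. Its proof rests on a commutator estimate of the kind familiar in real interpolation [12].

**Lemma 6.3.** $\Delta\mathcal D=\{w\in\mathcal D:\Delta w=0\}$.

*Proof.* Let $h\in c_{00}$, and take sets $A_j$ as in (5.1). They contain the support of $h$ for large $j$. Let $h^{(j)}$ be the restriction of $h$ to $A_j\setminus\bigcup_{i<j}A_i$, so that $h=\sum_jh^{(j)}$ is a finite sum. By (5.1),
$$
N_i(h^{(j)})\le3\frac{\alpha_j}{\alpha_i}N_j(h)\quad(i\ge j),\qquad
N_i(h^{(j)})\le3\frac{\alpha_i}{\alpha_{j-1}}N_{j-1}(h)\quad(i<j).
$$
For a scalar sequence $\lambda$, put $h_\lambda=\sum_j\lambda_jh^{(j)}$. With $N_0=0$, we obtain
$$
N_i(h_\lambda-\lambda_ih)\lesssim\sum_j8^{-|i-j|}|\lambda_j-\lambda_i|\big(N_{j-1}(h)+N_j(h)\big). \tag{6.7}
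$$
Take $\lambda=\rho$ and $\lambda=1/\rho$, and apply Young's inequality. This gives
$$
\|(h_\rho-\rho_ih)_i\|_E\lesssim\|(\rho_jN_j(h)/j)_j\|_2,\qquad
\|(\rho_ih_{1/\rho}-h)_i\|_E\lesssim\|(N_j(h)/j)_j\|_2 . \tag{6.8}
$$
For $\theta=0$ the left sides vanish.

Let $w=(\langle y_n,z_n\rangle)_n\in\mathcal D$, where we may take $y_n,z_n\in c_{00}$. By (6.8), Lemma 6.2 and the convergence of $\sum j^{-2}$,
$$
\Delta w=(\langle(z_n)_\rho,0\rangle)_n .
$$
The coordinate $j=1$ of this element tends to zero, so it is diffuse. This proves one inclusion.

For the other, we need a bounded lifting of the second component. Let $z\in c_{00}$, put $t_j=\rho_jN_j(z)$, and suppose that $\|t\|_2=1$. Put $\tau_j=\sum_i2^{-|i-j|}t_i$. Then
$$
t_j\le\tau_j,\qquad1\le\|\tau\|_2\le3,\qquad|\log\tau_j-\log\tau_i|\le|i-j| .
$$
Define $Lz=z_\lambda$ with $\lambda_j=\rho_j\log\tau_j$. We have $N_{j-1}(z)+N_j(z)\lesssim\tau_j/\rho_j$ and
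$$
|\lambda_j-\lambda_i|\le\rho_j|i-j|\big(1+|i-j|+|\log\tau_j|/j\big).
$$
Since $\tau_j|\log\tau_j|\lesssim\sqrt{\tau_j}$, (6.7) gives
$$
N_i(Lz-\rho_iz\log\tau_i)\lesssim\sum_j4^{-|i-j|}\big(\tau_j+\sqrt{\tau_j}/j\big). \tag{6.9}
$$
The right side is bounded in $\ell_2$. Extend $L$ to $c_{00}$ by positive homogeneity. Then (6.9) and (5.2) yield
$$
\|\langle Lz,z\rangle\|\lesssim\|(\rho_jz)_j\|_E. \tag{6.10}
$$
Moreover, suppose that the sequences $(\rho_jN_j(z_n))_j$ are bounded in $\ell_2$ and tend to zero coordinatewise. Then $(\langle Lz_n,z_n\rangle)_n\in\mathcal D$. This follows from (6.10) if their norms tend to zero, and from (6.9) with $i=1$ otherwise.

Now let $w\in\mathcal D$ be as above, with $\Delta w=0$. By (6.10), $w=(\langle h_n,0\rangle)_n$, where $h_n=y_n-Lz_n$. Put $z_n'=(h_n)_{1/\rho}$. By (6.8), $\|(\rho_jz_n'-h_n)_j\|_E\to0$. Hence $v=(\langle Lz_n',z_n'\rangle)_n$ belongs to $\mathcal D$, and $\Delta v=w$. ∎

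**Lemma 6.4.** *Let $w\in\mathcal W$, and let $F$ be a linear functional on $\mathcal W$ with $F(w)=1$. Suppose that*
$$
|F(v)|\,\|w\|_{(m)}\lesssim\|v\|_{(m)}\qquad(v\in\mathcal W,\ m\ge1).
$$
*Then $F$ vanishes on $\mathcal D$.*

*Proof.* We first show that $w\notin\mathcal D$. Suppose otherwise, and let $v\in\mathcal D$. By Lemma 6.3, $v-r_m\Delta v\in\mathcal D$. Applying the hypothesis and (6.6) to this element, we get
$$
|F(v)-r_mF(\Delta v)|\ \|w+r_m\Delta w\|\lesssim\|v\| .
$$
If $\Delta w\ne0$, take $v=w$. The first factor is then eventually bounded away from zero, and the second tends to infinity. If $\Delta w=0$, use Lemma 6.3 to choose $v$ with $\Delta v=w$. The first factor then tends to infinity, and the second equals $\|w\|$. Both cases are impossible.

Since $w\notin\mathcal D$, (6.5) gives $\|w\|_{(m)}\ge cm^{1/q}$ for some $c>0$. For $v\in\mathcal D$, (6.6) gives $\|v\|_{(m)}=O(\sqrt m\log m)$. As $q<2$, it follows that $F(v)=0$. ∎

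The last lemma says that a spreading-bounded projection vanishing on $\mathcal D$ cannot separate the two families of canonical vectors.

**Lemma 6.5.** *Let $P\ne0$ be a spreading-bounded projection on $\mathcal W$ that vanishes on $\mathcal D$. Then there are $\kappa,\kappa'\in\mathcal N$ and scalars $s\ne0$ and $t$ such that*
$$
\pi_{\kappa'}Pf_\kappa=(s,0),\qquad\pi_{\kappa'}Pg_\kappa=(t,s).
$$

*Proof.* Fix $\kappa,\kappa'$, and let $(t_{ij})$ be the $2\times2$ matrix of $\pi_{\kappa'}P\iota_\kappa$. By (6.4), the map
$$
\langle y,z\rangle\mapsto\langle t_{11}y+t_{12}z,\ t_{21}y+t_{22}z\rangle
$$
is bounded on $X$. So is $\langle y,z\rangle\mapsto\langle z,0\rangle$, because $\rho_j\ge1$. Subtracting multiples of this map and of the identity, we see that
$$
T\langle y,z\rangle=\langle(t_{11}-t_{22})y,\ t_{21}y\rangle
$$
is bounded. The induced operator on $X_{\mathcal U}$ preserves $\mathcal D$.

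Let $z_n=1_{[1,n]}/(\rho_{J(n)}\Phi(n))$ and $w=(\langle0,z_n\rangle)_n$. By (5.5), $w\in\mathcal D$. Also $Tw=0$. Since $\|(\rho_jz_n)_j\|_E\gtrsim1$, we have $\Delta w=(\langle h_n,0\rangle)_n\ne0$, where $h_n=(z_n)_\rho$. Put $u=T\Delta w\in\mathcal D$. By (6.6),
$$
r_m\sqrt m\,\|u+r_m\Delta u\|\approx\|T(w-r_m\Delta w)\|_{(m)}\lesssim\|w-r_m\Delta w\|_{(m)}\approx\sqrt m\,\|w\| .
$$
Hence $u=0$. Its second component gives $t_{21}=0$, and then its first gives $t_{11}=t_{22}$.

It remains to show that this common diagonal entry is nonzero for some $\kappa,\kappa'$. Suppose that it always vanishes. Then $Pf_\kappa\in\mathcal D$ for every $\kappa$, so $Pf_\kappa=P^2f_\kappa=0$. By (6.3), $P$ vanishes on $\bigcap_{\kappa'}\ker g^*_{\kappa'}$. Each $Pg_\kappa$ lies in this subspace, so $Pg_\kappa=P^2g_\kappa=0$. By (6.3) again, $P=0$, a contradiction. ∎

*Proof of Theorem 5.1.* Both spaces are subspaces of the uniformly convex space $Z$, and the existence assertions are Proposition 5.2.

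(1) Suppose that $(e_k)$ is an almost greedy Markushevich basis of $X_1$. Its fundamental function $\varphi$ is unbounded, since $X_1$ is reflexive. By (2.1), Lemma 6.1 applies and gives a projection $P\ne0$. Democracy, (2.1) and (6.1) show that
$$
\|e_\nu\|_{(m)}\approx\varphi(m),\qquad
|e_\nu^*(v)|\,\varphi(m)\lesssim\|v\|_{(m)}\qquad(\nu\in\mathcal N,\ v\in\mathcal W). \tag{6.11}
$$
By Lemma 6.4, every $e_\nu^*$ vanishes on $\mathcal D$, and hence so does $P$. Take $\kappa,\kappa'$ from Lemma 6.5.

Since $Pf_\kappa\ne0$, we have $e_\nu^*(f_\kappa)\ne0$ for some $\nu$. By (6.11), (6.4) and (5.5),
$$
\varphi(m)\lesssim\|f_\kappa\|_{(m)}\approx\Phi(m).
$$
On the other hand, $g^*_{\kappa'}(Pg_\kappa)\ne0$, and $Pg_\kappa$ lies in the closed span of the $e_\mu$, $\mu\in\mathcal N$. So $g^*_{\kappa'}(e_\mu)\ne0$ for some $\mu$. By (6.11) and (6.5),
$$
\varphi(m)\approx\|e_\mu\|_{(m)}\gtrsim J(m)\Phi(m).
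$$
The constants do not depend on $m$, and $J(m)\to\infty$. This is a contradiction.

(2) Suppose that $X_0$ contains a system $(x_n,x_n^*)$ adapted to a subsymmetric norm. Superreflexivity forces $\psi$ to be unbounded. As in Lemma 3.1, $(x_n^*)$ is weak\* null, and by taking differences we may assume that $(x_n)$ is weakly null.

Put $w=(x_n)_n$, $F(v)=\lim_nx_n^*(v_n)$ and $Pv=F(v)w$. By (2.3) and (6.1),
$$
|Pv^1,\dots,Pv^m|_{\mathcal U}\lesssim|(F(v^i))_{i\le m}|\lesssim|v^1,\dots,v^m|_{\mathcal U}.
$$
So $P$ is a spreading-bounded projection of rank one. It vanishes on $\mathcal D$ by Lemma 6.4. But Lemma 6.5 shows that such a projection has rank at least two. ∎

## References

[1] F. Albiac and J. L. Ansorena, *The structure of greedy-type bases in Tsirelson's space and its convexifications*, arXiv:2211.11090.

[2] F. Albiac, J. L. Ansorena, G. Bello and P. Wojtaszczyk, *Existence of almost greedy bases in mixed-norm sequence and matrix spaces, including Besov spaces*, arXiv:2208.10203.

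[3] F. Albiac, J. L. Ansorena and M. Berasategui, *Boundedness of the averaging projections in nonlocally convex Lorentz sequence spaces and applications to basis theory*, arXiv:2605.11295.

[4] F. Albiac, J. L. Ansorena, S. J. Dilworth and D. Kutzarova, *Building highly conditional almost greedy and quasi-greedy bases in Banach spaces*, J. Funct. Anal. 276 (2019), 1893–1924.

[5] G. Androulakis and Th. Schlumprecht, *Strictly singular, non-compact operators exist on the space of Gowers and Maurey*, J. London Math. Soc. (2) 64 (2001), 655–674.

[6] J. Bourgain, *The Dunford–Pettis property for the ball-algebras, the polydisc-algebras and the Sobolev spaces*, Studia Math. 77 (1984), 245–253.

[7] S. J. Dilworth, N. J. Kalton and D. Kutzarova, *On the existence of almost greedy bases in Banach spaces*, Studia Math. 159 (2003), 67–101.

[8] S. J. Dilworth, N. J. Kalton, D. Kutzarova and V. N. Temlyakov, *The thresholding greedy algorithm, greedy bases, and duality*, Constr. Approx. 19 (2003), 575–597.

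[9] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. 13 (1972), 281–288.

[10] P. Enflo, J. Lindenstrauss and G. Pisier, *On the "three space problem"*, Math. Scand. 36 (1975), 199–210.

[11] W. T. Gowers and B. Maurey, *The unconditional basic sequence problem*, J. Amer. Math. Soc. 6 (1993), 851–874.

[12] B. Jawerth, R. Rochberg and G. Weiss, *Commutator and other second order estimates in real interpolation theory*, Ark. Mat. 24 (1986), 191–219.

[13] N. J. Kalton, *The three space problem for locally bounded F-spaces*, Compositio Math. 37 (1978), 243–276.

[14] N. J. Kalton and N. T. Peck, *Twisted sums of sequence spaces and the three space problem*, Trans. Amer. Math. Soc. 255 (1979), 1–30.

[15] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. 5 (1999), 365–379.

[16] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I. Sequence Spaces*, Springer, Berlin, 1977.

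[17] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge Univ. Press, Cambridge, 1989.

[18] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer, New York, 1980.

[19] P. Wojtaszczyk, *Greedy algorithm for general biorthogonal systems*, J. Approx. Theory 107 (2000), 293–314.

[20] Y. Zhu, *Elton's near unconditionality constant*, arXiv:2612.38235.

[21] M. Zippin, *A remark on bases and reflexivity in Banach spaces*, Israel J. Math. 6 (1968), 74–79.
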